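# Discounted Boosting for Financial Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study boosting algorithms for volatility in which the lagged fitted volatility re-enters the basis functions after every step. Audrino and Bühlmann (2009) introduced such an algorithm with B-splines, but proved consistency only for an ARCH(p) prototype without feedback. We show that their theorem does not extend to their GARCH(1,1) algorithm. With fixed knots and a nonsingular Gram matrix, that algorithm is inconsistent under every stopping rule for correctly specified models obtained by adding a small leverage effect to a Gaussian GARCH(1,1) process with finite fourth moment. We then discount the current fit before each update and prove a finite-sample oracle inequality for the out-of-sample risk, with feedback. It requires bounded basis functions that are Lipschitz in the fed-back values, and stationary, geometrically α-mixing data with finite variance. If the returns are sub-Gaussian and the log-variance follows a monotone contractive recursion in a fixed $\ell^1$-ball of $K$ basis functions, the excess risk from $T$ observations is at most of order $(\log K/T)^{1/2}$, up to powers of $\log T$. The exponent $1/2$ cannot be improved uniformly over dictionaries.

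Keywords: Boosting; B-splines; GARCH model; Inconsistency; Oracle inequality; Volatility

## 1 Introduction

Volatility is persistent, and GARCH-type models describe this by letting the conditional variance depend on its own past. For flexible models this creates a difficulty, since one of the regressors is unobserved. Audrino and Bühlmann (2009) handle it within a boosting algorithm: each step adds one B-spline, evaluated at the lagged return and at the lagged variance of the current fit. The regressors therefore change at every step, and the memory of the fit grows with the number of steps. Their Theorem 1 concerns a simpler procedure with a fixed spline basis in $p$ lagged returns. It states that, for some stopping iteration, the out-of-sample risk converges to the smallest risk in that ARCH(p) model. They leave the case with feedback open.

We give a positive and a negative answer. The positive one concerns an algorithm that multiplies the current fit by a factor $1-\nu$ before adding a bounded Lipschitz base function. Theorem 1 below is a finite-sample bound for its out-of-sample risk. The data need only be stationary and geometrically α-mixing with finite variance. The bound yields the ARCH(p) conclusion with an explicit stopping iteration. For correctly specified contractive recursions in a fixed $\ell^1$-ball, it gives rates that depend only logarithmically on the size of the dictionary. With growing spline bases, it gives consistency for two classes of nonparametric GARCH(1,1) processes with unbounded volatility. The negative answer, Theorem 2, is that the original algorithm with fixed knots can be inconsistent in its own model, however it is stopped.

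The closest work on nonparametric GARCH is by Deng et al. (2026), who build on the iteration of Bühlmann and McNeil (2002); see also Meister and Kreiß (2016). Deng et al. obtain the classical Hölder rates, in and out of sample, up to logarithms. They assume a correctly specified, bounded and contractive recursion with a fixed number of inputs, sub-Gaussian innovations and, out of sample, β-mixing. Each of their iterations is a global least-squares fit over contractive neural networks. We do not improve their exponent on Hölder classes. Our inequality instead allows misspecification, unbounded volatility, heavy tails and very many covariates. The fitted functions need not be contractions, and the coordinatewise algorithm solves only one-dimensional convex problems. Brownlees and Llorens-Terrazas (2021) prove an oracle inequality for global empirical risk minimization over a parametric class of recursive forecasts.

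The standard theory of greedy methods treats regressors that stay fixed; see Zhang and Yu (2005), Bickel et al. (2006), Barron et al. (2008) and, for dependent data, Sancetta (2016). Haimovich et al. (2026) analyze boosting for independent data with the current prediction as a regressor, including rescaled updates. They bound a calibration error, which is a gradient of the risk. In our problem a vanishing gradient is not enough: in the setting of Theorem 2, the gradient tends to zero geometrically while the excess risk stays positive.

## 2 The model

Let $X_t$ be centered returns and put $Y_t=X_t^2$. The variable $W_t$ collects the information used to forecast $X_t$, such as lagged returns and any number of covariates. Write
$$\sigma_t^2=\mathbb E[Y_t\mid W_t,W_{t-1},\ldots],\qquad h_t=\log\sigma_t^2 .$$
For a fixed $q\ge1$, our working model is
$$h_t=\sum_{j=1}^K\beta_jB_j(W_t,h_{t-1},\ldots,h_{t-q}).\tag{2.1}$$
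The spline GARCH(1,1) case has $q=1$, $W_t=X_{t-1}$ and tensor-product B-splines $B_j$. We do not assume that (2.1) generates the data.

A *predictor* is a measurable function $g(t)=g(W_t,W_{t-1},\ldots)$. Its risk is
$$R(g)=\mathbb E\,\ell(Y_t,g(t)),\qquad \ell(y,u)=u+ye^{-u}.$$
Up to an additive constant, $\ell$ is twice the negative Gaussian log-likelihood. For an estimated predictor, $R$ is evaluated on an independent copy of the process. Whenever $\mathbb E|h_t|<\infty$, the smallest risk is $R^*=1+\mathbb Eh_t$, and
$$R(g)-R^*=\mathbb E\,\varphi(h_t-g(t)),\qquad \varphi(z)=e^z-1-z.\tag{2.2}$$
All statements involving $R^*$ assume $\mathbb E|h_t|<\infty$.

A bounded function $F(w,u)$, with $u=(u_0,\ldots,u_q)$, acts on predictors by
$$F[g](t)=F\big(W_t,g(t),g(t-1),\ldots,g(t-q)\big).$$
The argument $u_0$ is optional; we use it only for non-monotone recursions. For $0\le\rho<1$, define the benchmark
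$$\omega(F,\rho)=\sup_{g\text{ bounded}}\frac{R(F[g])-\rho R(g)}{1-\rho}.\tag{2.3}$$
It is the lowest level $\omega$ such that $R(F[g])-\omega\le\rho\,(R(g)-\omega)$ for all bounded $g$. If $F$ does not depend on $u$, then $\omega(F,0)$ is simply the risk of $F(W_t)$, which is the benchmark of Audrino and Bühlmann. The next result bounds $\omega$ when there is feedback.

**Proposition 1.** *Let the process be strictly stationary with $\mathbb EY_t<\infty$.*

*(a) Let $F(w,u_1,\ldots,u_q)$ be bounded, and nondecreasing and $\rho_i$-Lipschitz in $u_i$, with $\rho=\sum_i\rho_i<1$. Then*
$$\omega(F,\rho)\le R^*+\mathbb E\,\varphi\Big(\frac{h_t-F(W_t,h_{t-1},\ldots,h_{t-q})}{1-\rho}\Big).$$

*(b) Let $\sigma_t^2=f(W_t,\sigma_{t-1}^2)$, where $f\ge\underline s>0$ and $f(w,\cdot)$ is nondecreasing and concave on $(0,\infty)$. Let $S\ge\underline s$, and let $S(w)$ be a function with values in $[S,2S]$. For $F(w,u)=\log\min\{f(w,e^{u_1}),S(w)\}$ and $\rho=1-\underline s/(2S)$,*
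$$\omega(F,\rho)\le R^*+2\underline s^{-1}\,\mathbb E[\sigma_t^2;\sigma_t^2>S].$$

*(c) Let $\sigma_t^2=f(W_t,\sigma_{t-1}^2,\ldots,\sigma_{t-q}^2)$, where $f\ge\underline s>0$ and $\mathbb E\sigma_t^4<\infty$. Suppose that, for some $0<D<1$ and probability weights $\pi_i$,*
$$|f(w,s)-f(w,s')|^2\le D^2\sum_{i=1}^q\pi_i(s_i-s_i')^2.\tag{2.4}$$
*Let $S\ge\underline s$, let $v_i$ be $e^{u_i}$ clipped to $[\underline s,S]$, and put*
$$F(w,u)=\log v_0+\frac{v_0}{2S^2}\big(\min\{f(w,v_1,\ldots,v_q),S\}-v_0\big).\tag{2.5}$$
*For $\rho=1-(1-D)\underline s^2/(4S^2)$,*
$$\omega(F,\rho)\le R^*+6(1-D)^{-2}\underline s^{-2}\,\mathbb E[\sigma_t^4;\sigma_t^2>S].$$

The proof is in Appendix B. Part (a) assumes no model and gives $\omega=R^*$ when the recursion holds exactly. Under misspecification, the error of the recursion is inflated by $1/(1-\rho)$, much as in temporal-difference learning (Tsitsiklis and Van Roy, 1997). We do not claim that $\omega$ then equals the risk of the best recursion. Part (b) needs no contraction of $f$. Condition (2.4) is that of Bühlmann and McNeil (2002) for $q=1$, and that of Deng et al. (2026) in general.

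## 3 The estimation algorithm and its properties

We observe $(X_t,W_t)$ for $t=1,\ldots,T$. The algorithm uses a class $\mathcal B$ of base functions, a discount $\nu\in(0,1]$ and a number of steps $M$ with $qM\le T/2$. Our main example is the coordinatewise class
$$\mathcal B=\{\beta B_j:\ |\beta|\le V,\ 1\le j\le K\}.\tag{3.1}$$
Here the $B_j$ are scaled to be bounded by one and 1-Lipschitz in $u$ for the maximum norm. The convex hull of this class is $\{\sum_j\beta_jB_j:\|\beta\|_1\le V\}$. Let $P_n$ denote the average over $t=qM+1,\ldots,T$, and put $R_n(g)=P_n\ell(Y,g)$.

**Discounted boosting algorithm**

*Step 1 (initialization).* Put $\hat g_0\equiv0$ and $m=1$.

*Step 2 (selection and line search).* Find
$$\hat B_m\in\operatorname*{argmin}_{B\in\mathcal B}R_n\big((1-\nu)\hat g_{m-1}+\nu B[\hat g_{m-1}]\big).$$

*Step 3 (update).* Put $\hat g_m=(1-\nu)\hat g_{m-1}+\nu\hat B_m[\hat g_{m-1}]$.

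*Step 4 (iteration and stopping).* If $m=M$, return $\hat g_M$. Otherwise repeat Steps 2 and 3 with $m+1$.

The value $\hat g_m(t)$ depends only on $W_{t-q(m-1)},\ldots,W_t$, so every step is computable from the sample. For the class (3.1), Step 2 consists of $K$ one-dimensional convex minimizations.

### 3.1 Connections to greedy and iterative methods

Without feedback, this is a relaxed greedy algorithm (Frank and Wolfe, 1956; Jones, 1992; Zhang, 2003). With $\nu=1$ and a rich class $\mathcal B$, it is a quasi-likelihood form of the Bühlmann–McNeil iteration. With feedback, the discount does more than regularize. By (2.3), moving from $g$ towards $F[g]$ lowers the risk as long as $R(g)>\omega(F,\rho)$. This direction contains the term $-g$, which in general is not in the span of the current regressors $B_j[g]$. The discount supplies it.

### 3.2 An oracle inequality

We use the following assumptions.

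(A1) The process $(X_t,W_t)_{t\in\mathbb Z}$ is strictly stationary, and its α-mixing coefficients satisfy $\alpha(j)\le C_0\rho_0^j$, with $C_0\ge1$ and $0<\rho_0<1$.

(A2) $\mathbb EX_t^2\le\mu<\infty$.

(A3) The class $\mathcal B$ is compact in the supremum norm. For some $V\ge1$, its members satisfy $|B|\le V$ and $|B(w,u)-B(w,u')|\le V\|u-u'\|_\infty$. For some $K,d\ge1$ and all $\zeta\in(0,1]$, it contains a $\zeta$-net with at most $K(3V/\zeta)^d$ elements.

The class (3.1) satisfies (A3) with $d=1$. If instead all $k$ coefficients of a dictionary are fitted jointly over an $\ell^1$-ball, (A3) holds with $K=1$ and $d=k$. Let $R_V$ be the smallest risk of a predictor with values in $[-V,V]$.

**Theorem 1.** *Assume (A1)–(A3). Let $T\ge3$, $qM\le T/2$ and $\tau=\nu M\ge1$. For $b\ge1$, put*
$$\Lambda=\tau+\log T,\qquad \delta=\frac{b\,M\Lambda\,(\log K+d\Lambda)\log^2T}{T}.$$
*For every $F$ in the convex hull of $\mathcal B$, every $\rho\in[0,1)$ and every $\gamma\in(0,1]$, with $\omega=\omega(F,\rho)$,*
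$$\mathbb ER(\hat g_M)\le\omega+\gamma(\omega-R_V)+\frac{e^{CV}}{1-\rho}\Big\{\nu\,1_{\{F\notin\mathcal B\}}+e^{-(1-\rho)\tau/2}+\mathbb E[Y_t;Y_t>b]+\frac{\delta}{\gamma(1-\rho)}\Big\}.\tag{3.2}$$
*The constant $C$ depends only on $C_0,\rho_0,\mu$ and $q$.*

Appendix A contains the proof. The quantities $F,\rho,\gamma$ and $b$ are not inputs of the algorithm. The main obstacle is that $\hat g_M$ depends on about $qM$ lags, so a direct blocking argument would give $M^2/T$ in place of $M/T$. We show that the effective memory is only of order $\nu M+\log T$, although the fitted functions may be expansive.

### 3.3 Consistency and rates

Throughout this subsection, the stopping iteration is $M=\lceil\nu^{-1}\log^2T\rceil$. The proofs are in Appendix B.

**Corollary 1.** *Assume (A1)–(A3) for a fixed process and a fixed class $\mathcal B$, and take $\nu=T^{-1/4}$. Then*
$$\limsup_{T\to\infty}\mathbb ER(\hat g_M)\le\inf\{\omega(F,\rho):F\in\operatorname{conv}\mathcal B,\ 0\le\rho<1\}.$$

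Take $W_t=(X_{t-1},\ldots,X_{t-p})$ and the class (3.1), with splines in $W_t$ alone. Then $\hat g_M$ is itself an ARCH(p) spline with $\|\hat\beta\|_1\le V$. Hence its risk converges in mean to the infimum over that ball. This is the conclusion of Theorem 1 of Audrino and Bühlmann (2009) for an $\ell^1$-ball, obtained for the discounted algorithm with an explicit $M$ and only two moments. For any compact parameter set inside the ball, the limit is at most their benchmark.

In the next result, the process and the dictionary may change with $T$.

**Corollary 2.** *Assume (A1)–(A3), let $F\in\operatorname{conv}\mathcal B$ and $0\le\rho<1$, and suppose that*
$$\Gamma_T=T^{-1}(\log K+d\log^2T)\log^6T\le1 .$$
*For all $T$ exceeding a bound that depends only on $q$,*
$$\mathbb ER(\hat g_M)-R^*\le2\{\omega(F,\rho)-R^*\}+C'\epsilon_T$$
*in each of the following cases.*

*(a) $\mathbb E\exp(cX_t^2)<\infty$ for some $c>0$, $\ \nu=\Gamma_T^{1/2}$ and $\epsilon_T=\Gamma_T^{1/2}\log T$.*

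*(b) $\mathbb E|X_t|^{2r}<\infty$ for some $r>1$, and $\nu=\epsilon_T=\Gamma_T^{(r-1)/(2r-1)}$.*

*(c) The tails are as in (a), $F\in\mathcal B$, $\nu=1$ and $\epsilon_T=\Gamma_T\log T$.*

*The constant $C'$ depends only on $V,\rho,q$ and the mixing and moment bounds.*

The approximation term vanishes in two high-dimensional settings.

(i) Model (2.1) holds with $\|\beta\|_1\le V$, and the recursion is monotone and contractive as in Proposition 1(a). Here we use the class (3.1).

(ii) The variance follows a recursion $f=\sum_j\beta_jB_j$, with the $B_j$ scaled as before, $\|\beta\|_1\le V_0$, known bounds $0<\underline s\le f\le S$, and (2.4). No monotonicity is needed. Here we use the base functions
$$\log v_0+\frac{v_0}{2S^2}\big(\beta B_j(w,v_1,\ldots,v_q)-v_0\big),\qquad|\beta|\le V_0,\quad j\le K.$$
They satisfy (A3) with $d=1$ and with $V$ depending only on $\underline s,S,V_0$. Their convex hull contains (2.5), so Proposition 1(c) applies.

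In both settings, case (a) gives the rate $(\log K/T)^{1/2}$ up to powers of $\log T$. No condition on the correlations within the dictionary is needed. The exponent is the best possible over all dictionaries.

**Proposition 2.** *For each $T\ge3$ there are a dictionary of size $K=\lceil\sqrt T\rceil$ and a family of processes in setting (i), with $V=1$ and $\rho=0$, having the following properties. The mixing and tail conditions of Corollary 2(a) hold with absolute constants. Every estimator $\hat g$ whose forecasts use at most $T$ past returns satisfies $\mathbb ER(\hat g)-R^*\ge cT^{-1/2}$ for some member of the family, where $c>0$ is absolute.*

We next let the spline basis grow. Take $q=1$ and $W_t=X_{t-1}$. Consider the tensor-product B-splines of a fixed order at least two, with knot spacing $2^{-l}$ on $[-k,k]$ in each variable, for all $k,l\in\mathbb N$. Extend them by clipping each argument to $[-k,k]$, scale them as in (3.1), and list them in any fixed order.

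**Corollary 3.** *Assume (A1) and $\mathbb E|X_t|^{2r}<\infty$ for some $r>1$. Let $\sigma_t^2=f(X_{t-1},\sigma_{t-1}^2)$, with $f$ continuous and bounded away from zero. Suppose that either*

*(a) $f(x,\cdot)$ is nondecreasing and concave, and the splines are functions of $(x,u_1)$; or*

*(b) $f$ satisfies (2.4), $\mathbb E\sigma_t^4<\infty$, and the splines are functions of $(x,u_0,u_1)$.*

*Use the class (3.1) with the first $K=T$ splines, $V=\log\log T$ and $\nu=T^{-1/4}$. Then $\mathbb ER(\hat g_M)\to R^*$.*

### 3.4 Inconsistency without discounting

We now turn to the algorithm of Audrino and Bühlmann. As in their asymptotic analysis, the conditional mean is zero and the knots are fixed.

Let $f_\theta(x,s)=\theta_1+\theta_2x^2+\theta_3s$, and let the $Z_t$ be independent standard normal variables. Fix $\theta^\circ$ with positive entries and $\mathbb E(\theta_2^\circ Z_t^2+\theta_3^\circ)^2<1$. Let $\Theta\subset(0,\infty)\times[0,\infty)\times[0,1)$ be a compact set containing $\theta^\circ$. The choice $\Theta=\{\theta^\circ\}$ is allowed.

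The dictionary consists of the products $B_j(x,u)=B_{j_1}(x)B_{j_2}(e^u)$ of continuous B-splines on a compact rectangle in $\mathbb R\times(0,\infty)$, extended by clipping the arguments. We assume:

(A4) Under the Gaussian GARCH(1,1) process with parameter $\theta^\circ$, the Gram matrix $A$ of the variables $B_j(X_{t-1},h_{t-1})$ is nonsingular.

This holds whenever the rectangle lies in $\mathbb R\times[\theta_1^\circ/(1-\theta_3^\circ),\infty)$, which is the support of $(X_t,\sigma_t^2)$.

In this subsection, $P_n$ averages over $t=2,\ldots,T$. For a path $g$, put $B_j[g](t)=B_j(X_{t-1},g(t-1))$ for $t\ge2$, put $B_j[g](1)=0$, and define
$$G_j(g)=P_n\big[(Ye^{-g}-1)B_j[g]\big].$$
The algorithm starts from the log-variance path $g_0$ of the GARCH(1,1) quasi-likelihood estimator $\hat\theta\in\Theta$, computed from a fixed positive initial variance. For a shrinkage factor $\kappa\in(0,1]$, it iterates
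$$\begin{aligned}j_m&\in\operatorname*{argmax}_j\ G_j(g_{m-1})^2\big/P_nB_j[g_{m-1}]^2,\\ \beta_m&=\kappa\operatorname*{argmin}_{\beta\in\mathbb R}R_n\big(g_{m-1}+\beta B_{j_m}[g_{m-1}]\big),\\ g_m&=g_{m-1}+\beta_mB_{j_m}[g_{m-1}].\end{aligned}\tag{3.3}$$
The first line is componentwise least squares applied to the negative gradient. Out of sample, the predictor $\tilde g_m$ applies the same updates $(j_1,\beta_1),\ldots,(j_m,\beta_m)$ to the stationary GARCH filter $\tilde g_0$ with parameter $\hat\theta$.

Let $\psi$ be any function in the span of the univariate splines in $x$ that is not even and has $|\psi|\le1$. Consider
$$X_t=\sigma_tZ_t,\qquad\log\sigma_t^2=\log f_{\theta^\circ}(X_{t-1},\sigma_{t-1}^2)+\varepsilon\psi(X_{t-1}).\tag{3.4}$$
The splines in the variance sum to one. Hence (3.4) belongs to the model of Audrino and Bühlmann, with the very dictionary that the algorithm uses.

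**Theorem 2.** *In the setting above, assume (A4). There are $c,C,\varepsilon_0>0$ such that the following holds for all $\varepsilon\in(0,\varepsilon_0)$ and $\kappa\in(0,1]$. Equation (3.4) has a stationary, geometrically β-mixing solution with $\mathbb EX_t^4<\infty$. With probability tending to one as $T\to\infty$,*
$$R(\tilde g_0)\le R^*+C\varepsilon^2\qquad\text{and}\qquad\inf_{m\ge0}R(\tilde g_m)\ge R^*+c\,\varepsilon^2 .$$

The proof is in Appendix C. Thus a fixed fraction of the excess risk of the parametric start survives every stopping rule. The reason is that the true variance depends on the sign of $X_{t-2}$ at order $\varepsilon$, whereas every iterate depends on it at order at most $\varepsilon^2$.

The discounted algorithm of Corollary 3(a) is consistent for these processes. One can also keep the present splines and add the single function $\log\min\{f_{\theta^\circ}(x,e^u),3S/2\}$. For $\varepsilon\le\log(4/3)$ and sufficiently large $V$, Corollary 1 and Proposition 1(b), with $S(x)=\frac32Se^{\varepsilon\psi(x)}$, then bound the limiting excess risk by a constant times $\mathbb E[\sigma_t^2;\sigma_t^2>S]$. This is arbitrarily small for large $S$.

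## 4 Conclusions

Feeding the fitted volatility back into the basis functions changes the behavior of boosting. Purely additive updates with a fixed spline basis can converge to the wrong predictor in a correctly specified model. Discounting the current fit supplies the missing descent direction and keeps the effective memory short, which leads to an out-of-sample oracle inequality under (A1)–(A3).

Some limitations remain. Our constants grow exponentially in $V$, and we do not claim that the rates under polynomial moments are optimal. Theorem 2 does not cover data-dependent knots or a mesh that is refined with $T$.

## A Proof of Theorem 1

We write $C_V$ for constants of the form $e^{CV}$, which may change from line to line. Put $\mathcal E(g)=R(g)-R_V$, so that $0\le\mathcal E(g)\le C_V$ whenever $|g|\le V$. We may assume $\omega<\infty$. Let $\Delta=\omega-R_V$. By (2.3),
$$\mathcal E(F[g])\le\rho\,\mathcal E(g)+(1-\rho)\Delta.\tag{A.1}$$
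Taking the infimum over $|g|\le V$ shows that $\Delta\ge0$.

Let $\mathcal G_0$ consist of all predictors obtained from $0$ by at most $M$ updates $g\mapsto(1-\nu)g+\nu B[g]$, with arbitrary $B\in\mathcal B$. Let $\mathcal G=\mathcal G_0\cup\{F[g]:g\in\mathcal G_0\}$. This class is deterministic, and its members are bounded by $V$.

**Lemma 1.** *If $|g|\le V$, then*
$$\min_{B\in\mathcal B}R_n\big((1-\nu)g+\nu B[g]\big)\le(1-\nu)R_n(g)+\nu R_n(F[g])+C_V\nu^2\,1_{\{F\notin\mathcal B\}}P_nY .$$

*Proof.* If $F\in\mathcal B$, take $B=F$ and use convexity of $\ell(y,\cdot)$. Otherwise we use Maurey's randomization, as is usual for relaxed greedy methods. Let $B$ be a random element of $\mathcal B$ with mean $F$. Expand $\ell(Y_t,\cdot)$ around $(1-\nu)g(t)+\nu F[g](t)$ and average over $B$. The linear term vanishes. The second derivative is at most $Y_te^V$ on $[-V,V]$, so the mean remainder is at most $Y_te^V\nu^2V^2/2$. Convexity completes the proof. □

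The next lemma combines a covering through the rounds, as in Haimovich et al. (2026), with a bound on the speed at which information travels across lags. The latter is in the spirit of Lieb and Robinson (1972).

**Lemma 2.** *There are an integer $L\le C_V\Lambda$ and a finite set $\mathcal N$ of predictors, bounded by $V$ and depending only on $W_t,\ldots,W_{t-L+1}$, such that*
$$\log|\mathcal N|\le C_VM(\log K+d\Lambda)$$
*and every member of $\mathcal G$ is within $1/T$ of a member of $\mathcal N$ in the supremum norm.*

*Proof.* Let $o_k(g)$ be the supremum of the differences between values of $g$ at two histories whose $kq$ most recent entries agree. Then $o_0(g)\le2V$ on $\mathcal G$. For $k\ge1$, assumption (A3) gives $o_k(B[g])\le Vo_{k-1}(g)$, and the same holds for $F$. Along any sequence of updates, therefore,
$$o_k(g_m)\le o_k(g_{m-1})+\nu V\,o_{k-1}(g_{m-1}).$$
Induction on $m$ gives
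$$o_k(g_m)\le2Ve^{-k}(1+e\nu V)^m\le2Ve^{eV\tau-k}.$$
For $k=\lceil eV\tau+\log(4eV^2T)\rceil$, it follows that $o_k\le1/(2T)$ on all of $\mathcal G$. Put $L=qk$.

Now replace each base function in a sequence of updates by a nearest point of a $\zeta$-net. The resulting sequence $g_m'$ satisfies
$$\|g_m-g_m'\|_\infty\le(1+\nu V)\|g_{m-1}-g_{m-1}'\|_\infty+\nu\zeta .$$
Hence $\|g_m-g'_m\|_\infty$ and $\|F[g_m]-F[g_m']\|_\infty$ are both at most $V\tau e^{V\tau}\zeta$. Choose $\zeta=(2TV\tau e^{V\tau})^{-1}$. There are at most $2(M+1)\{K(3V/\zeta)^d\}^M$ predictors of the form $g_m'$ or $F[g_m']$. We obtain $\mathcal N$ by freezing, in each of them, all but the $L$ most recent entries at a fixed value. □

We use Theorem 2 of Merlevède et al. (2009) in the following form. Let $\xi_1,\xi_2,\ldots$ be centered, with $|\xi_i|\le H$ and α-mixing coefficients at most $e^{-k}$ at lag $k$. Put $v^2=\sup_i(\operatorname{Var}\xi_i+2\sum_{j>i}|\operatorname{Cov}(\xi_i,\xi_j)|)$. Then, for an absolute constant $c>0$, all $N\ge2$ and all $z>0$,
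$$\mathbb P\Big(\Big|\sum_{i\le N}\xi_i\Big|\ge z\Big)\le2\exp\Big(-\frac{cz^2}{Nv^2+H^2+zH\log^2N}\Big).\tag{A.2}$$

Let $L'$ be the least positive integer with $C_0\rho_0^{L'}\le1/T$, and put $Q=L+L'\le C_V\Lambda$. If $Q>T/4$, then $\delta\ge\Lambda/T\ge1/C_V$, and (3.2) is trivial for large $C$. So assume $Q\le T/4$.

**Lemma 3.** *There are a predictor $g^\circ$ and an event of probability at least $1-1/T$ on which, for all $g\in\mathcal G$ and $\eta\in(0,1]$,*
$$\big|R_n(g)-R_n(g^\circ)-R(g)+R(g^\circ)\big|\le\eta\,\mathcal E(g)+C_V(\delta/\eta+U),$$
*where $U=(P_n+\mathbb E)\big(Y1_{\{Y>b\}}+(1+Y)/T\big)$.*

*Proof.* Let $s^\circ=\mathbb E[Y_t\mid W_t,\ldots,W_{t-L+1}]$, and let $g^\circ$ be $\log s^\circ$ clipped to $[-V,V]$. Put $a=s^\circ e^{-g^\circ}$. For $g\in\mathcal N$, the conditional mean of $\ell(Y_t,g)-\ell(Y_t,g^\circ)$ given these $L$ variables equals
$$(1-a)(g-g^\circ)+a\,\varphi(g^\circ-g)=(a-1)(e^{g^\circ-g}-1)+\varphi(g^\circ-g).$$
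The first term on each side is nonnegative, because $a>1$ forces $g^\circ=V$ and $a<1$ forces $g^\circ=-V$. Also $\varphi(z)\ge e^{-2V}z^2/2$ for $|z|\le2V$. It follows that
$$\mathbb E\big[(1+Y_t)(g-g^\circ)^2\big]\le C_V\{R(g)-R(g^\circ)\}\le C_V\mathcal E(g).$$
Put $\xi_t=\ell(Y_t\wedge b,g(t))-\ell(Y_t\wedge b,g^\circ(t))$. Since $|\xi_t|\le e^V(1+Y_t\wedge b)|g(t)-g^\circ(t)|$,
$$|\xi_t|\le C_Vb,\qquad\mathbb E\xi_t^2\le C_Vb\,\mathcal E(g).$$

Split the time indices into residue classes modulo $Q$. Each class has $N\ge\max\{2,T/(4Q)\}$ elements. Within a class, the mixing coefficient of $(\xi_t)$ at lag $k$ is at most $C_0\rho_0^{kL'}\le T^{-k}$. The covariance of two bounded variables is at most four times their mixing coefficient times the product of their supremum norms. Hence
$$v^2\le C_V\{b\,\mathcal E(g)+b^2/T\}.$$
By (A.2), for $x\ge1$ and with probability at least $1-2e^{-x}$, the class average differs from $\mathbb E\xi_t$ by at most
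$$C_V\big\{(b\,\mathcal E(g)x/N)^{1/2}+bx\log^2T/N\big\}.$$
Take $x=\log(2QT|\mathcal N|)$ and a union bound over the classes and over $\mathcal N$. The full average is a convex combination of the class averages. So, with probability at least $1-1/T$, for all $g\in\mathcal N$,
$$|P_n\xi-\mathbb E\xi|\le C_V\{(\delta\,\mathcal E(g))^{1/2}+\delta\}\le\eta\,\mathcal E(g)+C_V\delta/\eta .$$
Removing the truncation changes each loss by at most $e^VY1_{\{Y>b\}}$. Passing from $\mathcal N$ to $\mathcal G$ changes it by at most $e^V(1+Y)/T$. Both errors are covered by $C_VU$. □

We can now prove the theorem. Work on the event of Lemma 3, and put
$$\eta=\gamma(1-\rho)/16,\qquad\Xi=C_V(\delta/\eta+U),\qquad J(g)=R_n(g)-R_n(g^\circ)+R(g^\circ)-R_V .$$
Then $|J(g)-\mathcal E(g)|\le\eta\,\mathcal E(g)+\Xi$ on $\mathcal G$. Let $\rho'=\rho(1+\eta)/(1-\eta)$, so that
$$1-\rho'\ge(1-\rho)(1-2\gamma/15)\ge(1-\rho)/2 .$$
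For $g\in\mathcal G_0$, inequality (A.1) gives
$$J(F[g])\le(1+\eta)\{\rho\,\mathcal E(g)+(1-\rho)\Delta\}+\Xi\le\rho'J(g)+(1+\eta)(1-\rho)\Delta+2\Xi .$$
Put $\Xi'=2\Xi+C_V\nu1_{\{F\notin\mathcal B\}}P_nY$. Since $J-R_n$ does not depend on $g$, Lemma 1 yields
$$J(\hat g_m)\le\{1-\nu(1-\rho')\}J(\hat g_{m-1})+\nu\{(1+\eta)(1-\rho)\Delta+\Xi'\}.$$
Iterating from $J(\hat g_0)\le C_V+\Xi$, we obtain
$$J(\hat g_M)\le e^{-(1-\rho)\tau/2}(C_V+\Xi)+\frac{(1+\eta)\Delta}{1-2\gamma/15}+\frac{2\Xi'}{1-\rho}.$$
Finally, $\mathcal E(\hat g_M)\le(J(\hat g_M)+\Xi)/(1-\eta)$, and
$$\frac{1+\gamma/16}{(1-\gamma/16)(1-2\gamma/15)}\le1+\gamma\qquad(0<\gamma\le1).$$
Take expectations, using $\mathbb EP_nY\le\mu$ and $\mathbb EU\le2\mathbb E[Y;Y>b]+2(1+\mu)/T$. The complementary event contributes at most $C_V/T\le C_V\delta$. This proves (3.2). □

## B Proofs of the propositions and corollaries

**Proof of Proposition 1.** Fix a bounded predictor $g$ and put $e_t=h_t-g(t)$. The function $\varphi$ is convex and nonnegative with $\varphi(0)=0$. Hence $\varphi(\lambda z)\le\lambda\varphi(z)$ for $0\le\lambda\le1$.

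(a) Let $a_t=h_t-F(W_t,h_{t-1},\ldots,h_{t-q})$. Changing one argument at a time gives
$$h_t-F[g](t)=a_t+\sum_i\rho_i\lambda_{t,i}e_{t-i},\qquad\lambda_{t,i}\in[0,1].$$
By convexity,
$$\varphi(h_t-F[g](t))\le(1-\rho)\,\varphi\big(a_t/(1-\rho)\big)+\sum_i\rho_i\varphi(e_{t-i}).$$
Take expectations, and use stationarity and (2.2).

(b) Concavity and $f\ge\underline s$ give $s\,\partial_sf(w,s)\le f(w,s)-\underline s$ almost everywhere. So $u\mapsto\log f(w,e^u)$ is nondecreasing and 1-Lipschitz, and $F$ is nondecreasing and $\rho$-Lipschitz in $u_1$. Put $z=h_t-F[g](t)$.

If $\sigma_t^2\le S(W_t)$, then $h_t=F(W_t,h_{t-1})$, and hence $\varphi(z)\le\rho\varphi(e_{t-1})$.

If $\sigma_t^2>S(W_t)$, then $z>0$ and $\varphi(z)\le e^z\le\sigma_t^2/\underline s$. When the truncation is active in $F[g](t)$, we have $e^z\le\sigma_t^2/S=2(1-\rho)\sigma_t^2/\underline s$. When it is not, $z$ lies between $0$ and $e_{t-1}$, so $\varphi(z)\le\rho\varphi(e_{t-1})+(1-\rho)\sigma_t^2/\underline s$.

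In all cases,
$$\varphi(z)\le\rho\varphi(e_{t-1})+2(1-\rho)\underline s^{-1}\sigma_t^21_{\{\sigma_t^2>S\}},$$
and the claim follows on taking expectations.

(c) Let $v_t$ be $e^{g(t)}$ clipped to $[\underline s,S]$, and put
$$\bar f_t=\min\{f(W_t,v_{t-1},\ldots,v_{t-q}),S\},\qquad x_t=\frac{v_t(\bar f_t-v_t)}{2S^2},\qquad m_S=\mathbb E[\sigma_t^4;\sigma_t^2>S].$$
Then $F[g](t)=\log v_t+x_t$ and $|x_t|\le1/2$. Since $e^{-x}\le1-x+x^2$ on this range,
$$\begin{aligned}\ell(\sigma_t^2,F[g](t))-\ell(\sigma_t^2,\log v_t)&\le-\frac{(\bar f_t-v_t)(\sigma_t^2-v_t)}{2S^2}+\frac{\sigma_t^2v_t(\bar f_t-v_t)^2}{4S^4}\\&\le\frac{(\sigma_t^2-\bar f_t)^2-(\sigma_t^2-v_t)^2+\sigma_t^41_{\{\sigma_t^2>S\}}}{4S^2}.\end{aligned}$$
For the second line, treat the cases $\sigma_t^2\le S$ and $\sigma_t^2>S$ separately. By (2.4),
$$|\sigma_t^2-\bar f_t|\le(\sigma_t^2-S)_++D\Big(\sum_i\pi_i(\sigma_{t-i}^2-v_{t-i})^2\Big)^{1/2}.$$
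Hence $\mathbb E(\sigma_t^2-\bar f_t)^2\le m_S/(1-D)+D\,\mathbb E(\sigma_t^2-v_t)^2$, and
$$R(F[g])\le R(\log v)-\frac{1-D}{4S^2}\,\mathbb E(\sigma_t^2-v_t)^2+\frac{2m_S}{4S^2(1-D)}.$$
The elementary inequality
$$\varphi(\log(s/v))\le(s-v)^2/(sv)\tag{B.1}$$
gives $R(\log v)-R^*\le\underline s^{-2}\mathbb E(\sigma_t^2-v_t)^2$. Clipping can increase $\varphi(h_t-g(t))$ only if both $\sigma_t^2$ and $e^{g(t)}$ exceed $S$, and the clipped value is then at most $\sigma_t^4/S^2$. Thus $R(\log v)\le R(g)+m_S/S^2$. Altogether,
$$R(F[g])-R^*\le\rho\{R(g)-R^*\}+\frac{6m_S}{4S^2(1-D)}.$$
Dividing the last term by $1-\rho$ gives the claim. □

**Proof of Corollaries 1 and 2.** Our choice of $M$ gives $\log^2T\le\tau\le2\log^2T$ and $\delta\le Cb\,\Gamma_T/\nu$. For fixed $\rho$, the exponential term in (3.2) is $O(1/T)$.

For Corollary 1, fix $F,\rho,b,\gamma$ and let $T\to\infty$. Then let $b\to\infty$ and $\gamma\to0$.

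For Corollary 2, note that $\nu\ge\Gamma_T^{1/2}$ in all cases, so $M\le\sqrt T+1$ and $qM\le T/2$ for large $T$. Take $\gamma=1$ and use $R_V\ge R^*$. In cases (a) and (c), let $b$ be a sufficiently large multiple of $\log T$, so that $\mathbb E[Y;Y>b]=O(1/T)$. In case (b), take $b=\Gamma_T^{-1/(2r-1)}$ and use $\mathbb E[Y;Y>b]\le b^{1-r}\mathbb EY^r$. □

**Proof of Proposition 2.** We use Assouad's method. The same exponent is known for convex aggregation in regression (Juditsky and Nemirovski, 2000).

Let $B_1,\ldots,B_K$ be the first Rademacher functions on $[0,1)$, extended by zero. For $\chi\in\{-1,1\}^K$ and a small constant $c_0\le1$, let
$$F_\chi=\frac{c_0}K\sum_j\chi_jB_j,\qquad X_t=e^{F_\chi(X_{t-1})/2}Z_t,$$
with independent standard normal $Z_t$. All conditional variances lie in $[e^{-1},e]$. These Markov chains therefore satisfy a common Doeblin condition and have uniformly sub-Gaussian marginals. This gives the mixing and tail conditions.

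Let $\mathcal D$ consist of the training sample and the values $X'_{t-T},\ldots,X'_{t-2}$ of the independent copy. The forecast has the form $\hat g(\mathcal D,X'_{t-1})$, and clipping it to $[-1,1]$ does not increase its risk. Given $\mathcal D$, the density of $X'_{t-1}$ is bounded below on $[0,1]$. By (2.2) and Bessel's inequality,
$$\mathbb E_\chi R(\hat g)-R^*\ge c\,\mathbb E_\chi\int_0^1(\hat g(\mathcal D,x)-F_\chi(x))^2dx\ge\frac{c\,c_0^2}{K^2}\sum_j\mathbb P_\chi(\hat\chi_j\ne\chi_j),$$
where $\hat\chi_j$ is the sign of $\int_0^1\hat g(\mathcal D,x)B_j(x)\,dx$.

Let $\chi$ and $\chi'$ differ in one coordinate, and consider the Kullback–Leibler divergence between the two laws of $\mathcal D$. Each of the at most $2T$ transitions contributes at most $Cc_0^2/K^2$. The two initial laws are mixtures of centered normal laws with log-variances in $[-c_0,c_0]$, so each contributes at most $Cc_0^2$ by convexity. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. Averaged over uniform $\chi$, each error probability is therefore at least $1/4$. The average excess risk is at least $c\,c_0^2/(4K)$. □

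**Proof of Corollary 3.** Fix $\epsilon>0$. By Proposition 1(b) or (c), with a large constant $S$, there are a bounded continuous $F$ and a $\rho<1$ with $\omega(F,\rho)\le R^*+\epsilon$.

On the cube with sides $[-k,k]$, form the spline $F_k$ whose coefficient for each unscaled B-spline is a value of $F$ on its support. Since B-splines are nonnegative and sum to one, $\|F_k\|_\infty\le\|F\|_\infty$. For a sufficiently fine mesh, $|F_k-F|\le1/k$ on the cube.

For each $x$, we then have $\sup_u|F_k(x,u)-F(x,u)|\to0$. In case (a), this holds because $F(x,\cdot)$ is bounded and monotone. In case (b), it holds because $F$ depends on $u$ only through clipped values. By dominated convergence,
$$\sup_g|R(F_k[g])-R(F[g])|\le e^{\|F\|_\infty}\,\mathbb E\Big[(1+Y_t)\sup_u|F_k-F|(X_{t-1},u)\Big]\to0 .$$
Fix $k$ with $\omega(F_k,\rho)\le R^*+2\epsilon$. For large $T$, the function $F_k$ belongs to $\operatorname{conv}\mathcal B$.

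Apply (3.2) with $\gamma=1$ and $b=T^{1/8}$. The term in braces decays polynomially in $T$, while $e^{CV}$ is a power of $\log T$. Hence $\limsup\mathbb ER(\hat g_M)\le R^*+4\epsilon$. □

## C Proof of Theorem 2

Constants $c,C$ do not depend on $\varepsilon,\kappa,T$ or $m$. We reduce $\varepsilon_0\le\log2$ finitely many times. Write $s_t=\sigma_t^2$.

**Step 1: the process.** On $[\theta_1^\circ/2,\infty)$, equation (3.4) reads $s_{t+1}=\Phi_\varepsilon(s_t,Z_t)$, where
$$\Phi_\varepsilon(s,z)=e^{\varepsilon\psi(\sqrt s\,z)}\{\theta_1^\circ+(\theta_2^\circ z^2+\theta_3^\circ)s\}.$$
Since $x\psi'(x)$ is bounded, $\Phi_\varepsilon(\cdot,Z)$ has Lipschitz constant at most $(1+C\varepsilon)(\theta_2^\circ Z^2+\theta_3^\circ)+C\varepsilon$. For small $\varepsilon_0$, the $L^2$-norm of this variable is at most some $\vartheta<1$. The backward iterations (cf. Diaconis and Freedman, 1999) are therefore Cauchy in $L^2$. Their limit is a stationary ergodic solution $s_t^\varepsilon$, a function of $Z_{t-1},Z_{t-2},\ldots$, with $\|s_t^\varepsilon\|_2\le C$. Comparing the recursions for $\varepsilon$ and for $0$ gives $\|s_t^\varepsilon-s_t^0\|_2\le\vartheta\|s_t^\varepsilon-s_t^0\|_2+C\varepsilon$, so
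$$\|s_t^\varepsilon-s_t^0\|_2\le C\varepsilon.\tag{C.1}$$

Along a given sequence of returns, the variance recursion contracts at rate $e^{\varepsilon_0}\theta_3^\circ<1$. In particular, $s_t$ is a function of past returns. Let $\Pi_s$ be the law of the whole future return sequence started from variance $s$. The chain rule bounds the Kullback–Leibler divergence between $\Pi_s$ and $\Pi_{s'}$ by
$$C\sum_{k\ge0}(e^{\varepsilon_0}\theta_3^\circ)^{2k}(s-s')^2 .$$
By Pinsker's inequality, $\|\Pi_s-\Pi_{s'}\|_{TV}\le C|s-s'|$.

Now let $s'_t$ be a copy of the variance process that uses independent innovations before time $0$ and the same innovations from then on. The β-mixing coefficient between $(X_t)_{t<0}$ and $(X_t)_{t\ge k}$ is at most
$$\mathbb E\|\Pi_{s_k}-\Pi_{s'_k}\|_{TV}\le C\,\mathbb E|s_k-s_k'|\le C\vartheta^k .$$
Related couplings appear in Doukhan and Neumann (2019).

**Step 2: the starting fit.** Let $\bar g_\theta$ be the stationary GARCH log-variance filter applied to the returns. It is continuous in $\theta$ and bounded below on $\Theta$, and $\sup_\theta e^{\bar g_\theta}$ is square integrable. The effect of the initial value decays geometrically, uniformly on $\Theta$. The ergodic theorem in the space of continuous functions on $\Theta$ thus gives uniform laws of large numbers for
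$$\ell(Y,\bar g_\theta),\qquad|\bar g_\theta-h|,\qquad(Ye^{-\bar g_\theta}-1)B_j[\bar g_\theta],$$
and for their initialized versions. In particular, $R(\tilde g_0)\le R(\bar g_{\theta^\circ})+o_P(1)$.

With $v_t=\exp\bar g_{\theta^\circ}(t)$, we have
$$s_t-v_t=(1-e^{-\varepsilon\psi(X_{t-1})})s_t+\theta_3^\circ(s_{t-1}-v_{t-1}).$$
Hence $\|s_t-v_t\|_2\le C\varepsilon$, and (B.1) gives $R(\bar g_{\theta^\circ})-R^*\le C\varepsilon^2$.

Put $\|g\|_n=(T-1)^{-1}\sum_{t=1}^T|g(t)|$. We have $|z|\le C\{\varphi(z)^{1/2}+\varphi(z)\}$ and $|e^z-1|\le\varphi(z)+|z|$. Together with (2.2) and the uniform laws, these show that, with probability tending to one,
$$R(\tilde g_0)-R^*\le C\varepsilon^2,\qquad\|g_0-h\|_n\le C\varepsilon,\qquad|G(g_0)|\le C\varepsilon.\tag{C.2}$$

**Step 3: linearization near the truth.** Choose $C_1$ such that $h_t$ and $g_0(t)$ are always at least $1-C_1$. For $0<\varrho\le1$, define the convex set
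$$\mathcal T_\varrho=\{g\in\mathbb R^T:\ \min_tg(t)\ge-C_1,\ \|g-h\|_n\le\varrho\}.$$
We claim that for every $\eta>0$ there are $\varrho,\varepsilon_0>0$ such that, for each $\varepsilon<\varepsilon_0$ and with probability tending to one, the following two statements hold. First, for all $j$ and all $g,g'\in\mathcal T_\varrho$,
$$|P_nB_j[g]^2-A_{jj}|\le\eta,\qquad\big|P_n\big(Ye^{-g'}B_j[g]^2\big)-A_{jj}\big|\le\eta.\tag{C.3}$$
Second, whenever $g$ and $g+\beta B_j[g]$ both belong to $\mathcal T_\varrho$,
$$\big|G(g+\beta B_j[g])-G(g)+\beta A_{\cdot j}\big|\le\eta|\beta|,\tag{C.4}$$
where $A_{\cdot j}$ is the $j$th column of $A$.

To prove (C.4), put $g^z=g+z\beta B_j[g]$ for $z\in[0,1]$. The function $z\mapsto G_i(g^z)$ is Lipschitz. Almost everywhere, its derivative is $\beta$ times
$$P_n\Big[-Y_te^{-g^z(t)}B_j[g](t)B_i[g^z](t)+(Y_te^{-g^z(t)}-1)\,\partial_uB_i(X_{t-1},g^z(t-1))\,B_j[g](t-1)\Big].\tag{C.5}$$
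Suppose first that $g$ and $g^z$ are replaced by $h$. Then $Y_te^{-h_t}=Z_t^2$, and the second summand has mean zero. By the ergodic theorem, the average converges to $-\mathbb E\,B_i[h]B_j[h]$. By (C.1), this limit tends to $-A_{ij}$ as $\varepsilon\to0$.

It remains to bound the effect of the replacement. The derivative $\partial_uB_i$ is bounded, and it is Lipschitz between consecutive knots on the logarithmic scale. So the $t$th summand changes by at most $C(1+Y_t)(D_t+I_t)$. Here
$$D_t=1\wedge\sum_{k=0}^2\big(|g-h|+|g^z-h|\big)(t-k),$$
with indices below one omitted, and $I_t$ indicates that a knot lies in the closed interval between $h_{t-1}$ and $g^z(t-1)$. Uniformly over $\mathcal T_\varrho$,
$$P_nD^2\le6\varrho,\qquad P_nI\le\sqrt\varrho+P_n1\{h_{t-1}\text{ is within }\sqrt\varrho\text{ of a knot}\}.$$
By (C.1), the limit of the last average is at most
$$\mathbb P(\log s_t^0\text{ is within }2\sqrt\varrho\text{ of a knot})+C\varepsilon/\sqrt\varrho .$$
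The law of $s_t^0$ has no atoms, because $\theta_2^\circ>0$. Also $P_n(1+Y)^2\le C$ with probability tending to one. By the Cauchy–Schwarz inequality, choosing first $\varrho$ and then $\varepsilon_0$ small makes (C.5) uniformly as close to $-A_{ij}$ as we wish. Integration over $z$ gives (C.4). The same replacement, without the term $I_t$, gives (C.3).

**Step 4: the total step length is $O(\varepsilon)$.** Work on the event where (C.2)–(C.4) hold, for a small $\eta$ that depends only on $A$. Reduce $\varepsilon_0$ so that $\|g_0-h\|_n\le\varrho/4$. Put $\|x\|_*=(x^\top A^{-1}x)^{1/2}$.

Suppose inductively that $g=g_{m-1}$ satisfies $\|g-g_0\|_\infty\le\varrho/8$ and $\|G(g)\|_*\le\|G(g_0)\|_*$. Write $G=G(g)$ and $j=j_m$. By (C.3) and the selection rule, $|G_j|\ge c|G|$.

For $|\beta|\le\varrho/8$, the path $g+\beta B_j[g]$ lies in $\mathcal T_\varrho$. The line-search objective is convex and has derivative $-G_j$ at zero. By (C.3), its second derivative is within $\eta$ of $A_{jj}$ on this interval. Since $|G_j|\le C\varepsilon$, its minimizer lies inside the interval for small $\varepsilon_0$, and
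$$\beta_m=\kappa G_j/A_{jj}+O(\eta\kappa|G_j|).$$
By (C.4),
$$G(g_m)=G-\kappa(G_j/A_{jj})A_{\cdot j}+O(\eta\kappa|G_j|).$$
The implied constants depend only on $A$. Moreover,
$$\|G-\kappa(G_j/A_{jj})A_{\cdot j}\|_*^2=\|G\|_*^2-\kappa(2-\kappa)G_j^2/A_{jj}\le(1-4c_1\kappa)\|G\|_*^2$$
for some $c_1>0$ depending only on $A$. For small $\eta$, it follows that
$$\|G(g_m)\|_*\le(1-c_1\kappa)\|G(g_{m-1})\|_*,\qquad|\beta_m|\le C\kappa\|G(g_{m-1})\|_* .$$
Summing the geometric series gives $\sum_{k\le m}|\beta_k|\le C\varepsilon$. This is below $\varrho/8$ for small $\varepsilon_0$, so the induction continues. We conclude that
$$\sum_{m=1}^\infty|\beta_m|\le C\varepsilon.\tag{C.6}$$

**Step 5: the missing lag.** Fix a training sample satisfying (C.6), and consider the independent copy. For every history and every $k$, we have $|\tilde g_k-\tilde g_0|\le C\varepsilon$.

Change the sign of $X_{t-2}$, keeping all other returns fixed. The GARCH filter $\tilde g_0$ does not change, so each $\tilde g_k(t-1)$ changes by at most $C\varepsilon$. Now
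$$\tilde g_m(t)=\tilde g_0(t)+\sum_{k\le m}\beta_kB_{j_k}(X_{t-1},\tilde g_{k-1}(t-1)),$$
and the $B_j$ are Lipschitz. By (C.6), $\tilde g_m(t)$ changes by at most $C\varepsilon^2$, uniformly in $m$.

Since $\psi$ is continuous and not even, there is a compact interval $I\subset(0,\infty)$ of positive length on which $|\psi(z)-\psi(-z)|\ge c$. By Markov's inequality, the event $\{s_{t-2}\le C\}$ has probability at least $1/2$ for a suitable $C$. Condition on the returns up to time $t-3$, within this event.

The conditional density of $(X_{t-2},X_{t-1})$ is bounded below on $(I\cup-I)\times[-1,1]$, because both variances involved are bounded above and below there. At the points $(\pm z,x)$, the true log-variance is
$$h_t=\varepsilon\psi(x)+\log\big\{\theta_1^\circ+\theta_2^\circ x^2+\theta_3^\circ e^{\varepsilon\psi(\pm z)}f_{\theta^\circ}(z,s_{t-2})\big\}.$$
For $z\in I$ and $|x|\le1$, these two values differ by at least $c\varepsilon$. The two values of $\tilde g_m(t)$ differ by at most $C\varepsilon^2$. For small $\varepsilon_0$, therefore, $|h_t-\tilde g_m(t)|\ge c\varepsilon/4$ at one of the two points.

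Integrating over $(z,x)\in I\times[-1,1]$ and using (2.2) gives $R(\tilde g_m)-R^*\ge c\varepsilon^2$, simultaneously for all $m\ge0$. Together with (C.2), this proves the theorem. □
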